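# Shortest Entropic Trust-Region Paths for Strongly Mixing State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic variational smoothers improve a Markov approximation of the posterior by maximizing the evidence lower bound (ELBO) over a Kullback–Leibler ball. Each update is the best single step. We ask how many steps the best *sequence* needs if its iterates stay Markov, respect the same fixed radius, and never decrease the ELBO. Suppose that the state space is continuous, that the initial iterate and the posterior are strongly mixing, and that the initial ELBO gap accumulates at a uniform rate of $D$ nats per time step. As the horizon $T$ grows, the optimal number of steps is then

$$\Big(\frac{3}{8D}+o(1)\Big)(\log T)^2\,\log^* T,$$

where $\log^*$ is the iterated logarithm. The greedy updates need order $\sqrt T$ steps. Our short paths are built from the exact posterior, so they show what the constraints permit and are not a practical smoother. They pass through sharply concentrated marginals, which we prove to be unavoidable. Gauss–Markov iterates whose initial correlations are bounded away from one admit no such shortcut.

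## 1 Introduction

Bayesian smoothing reconstructs a latent trajectory from noisy measurements and is a basic tool in tracking, navigation, and time-series analysis (Cappé et al., 2005). Variational methods turn it into the maximization of an evidence lower bound (ELBO) over trajectory distributions. Abdulsamad et al. (2026) organize this maximization as a sequence of entropic trust-region updates. The iterates of their exact scheme have three properties. Each is a Markov chain, each lies within a Kullback–Leibler (KL) radius $\varepsilon$ of its predecessor, and none decreases the ELBO.

This scheme is greedy, and its optimality over one iteration says little about many iterations. It follows the geometric tempering path, which is known to take order $\sqrt T$ steps for a product of $T$ factors (Chopin et al., 2024). Mixtures give far shorter paths (Gelman and Meng, 1998; Chehab et al., 2023), but a mixture of two Markov chains is generally not Markov. One might therefore expect $\sqrt T$ iterations to be the price of the Markov structure.

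In this work, we determine the length of the shortest sequence that has all three properties and ends at the posterior. The first three results below assume a fixed radius, a continuous state space, strong mixing, and a uniform gap rate $D$ (Assumptions 1 and 2).

- *Optimal number of iterations*: The shortest sequence has length $(3/(8D)+o(1))(\log T)^2\log^* T$, whereas the greedy one has length $\Theta(\sqrt T)$. Dropping either the Markov property or monotonicity reduces the length to $O(\log^* T)$.
- *Loss–gain trade-off*: If the ELBO may fall $T^a$ below its initial value, the optimal number of iterations for gaining $T^b$ has the same form, with constant $(b^2-a^2)/(2D)$, for $1/2\le a<b<1$.
- *Unavoidable collapse*: Any Markov trust-region sequence that reaches the posterior within $(\log T)^3$ iterations concentrates almost every marginal, at some iteration, on a set of measure at most $T^{-1+o(1)}$.
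- *Gauss–Markov barrier*: In any model, Gauss–Markov iterates with initial correlations bounded away from one need order $\sqrt{T/\varepsilon}$ iterations to move the marginals by a constant on average.

Section 2 states the problem, and Section 3 reviews greedy and mixture paths. Section 4 presents the main results, and Section 5 treats the Gaussian family. We discuss earlier work in Section 6 and conclude in Section 7. The proofs are in the appendix.

## 2 Problem Statement

Consider the state-space model

$$x_0\sim\mu,\qquad x_{k+1}\sim f_k(\cdot\mid x_k),\qquad y_{k+1}\sim h_{k+1}(\cdot\mid x_{k+1}),\qquad 0\le k<T.$$

All state densities and integrals are taken with respect to a nonatomic probability measure $\lambda$ on $\mathbb R^d$. The smoothing posterior $p$ of $x_{0:T}$ is a Markov chain.

For a Markov law $q$, we write $q_k$ for the marginal density of $x_k$ and $Q_k(x,x')$ for the density of $x_k=x'$ given $x_{k-1}=x$. We abbreviate the row $Q_k(x,\cdot)$ to $Q_k(x)$ and regard the initial density as a row $Q_0$. The corresponding objects for $p$ are $p_k$ and $P_k$. The gap of the ELBO $\mathcal L$ is

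$$F(q):=\log p(y_{1:T})-\mathcal L(q)=\mathrm{KL}(q\,\|\,p)=\sum_{k=0}^T F_k(q),\qquad F_k(q)=\mathbb E_q\,\mathrm{KL}\big(Q_k(x_{k-1})\,\|\,P_k(x_{k-1})\big).$$

**Definition 1 (Trust-region path).** Fix $\varepsilon>0$ and a Markov law $q^{[0]}$. A *trust-region path* of length $N$ is a sequence $q^{[0]},\dots,q^{[N]}$ with $\mathrm{KL}(q^{[i+1]}\,\|\,q^{[i]})\le\varepsilon$. It is *Markov* if every iterate is the law of a Markov chain, and *monotone* if $\mathcal L(q^{[i]})$ is nondecreasing. We denote by $N_T^\star$ the least length of a monotone Markov trust-region path that ends at $p$.

The forward- and reverse-Markov families contain the same laws, so the definition covers both factorizations. We study $T\to\infty$ under two assumptions.

**Assumption 1 (Strong mixing).** There is a constant $M\ge2$ such that, for all $T$, the initial and transition densities of $q^{[0]}$ and $p$ take values in $[1/M,M]$.

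**Assumption 2 (Uniform gap rate).** Let $D_k=F_k(q^{[0]})$. There is a constant $D>0$ such that, for all large $T$ and every interval $I\subseteq\{0,\dots,T\}$,

$$\Big|\sum_{k\in I}D_k-D|I|\Big|\le\sqrt{|I|}\,\log T.$$

**Lemma 1 (Homogeneous models).** *Let $f_k=f$ and $h_k=h$. Suppose that $\mu$ and $f$ take values in $[1/M_0,M_0]$, that $h(y\mid x)\le M_0\,h(y\mid x')$ for all $x,x',y$, and that the law $h(\cdot\mid x)$ is not the same for $\lambda$-almost all $x$. If the data are generated by the model and $q^{[0]}$ is the prior, then Assumptions 1 and 2 hold almost surely, with a deterministic $D$.*

*Proof.* See Appendix A.

An example is $x_{k+1}=\tanh x_k+\text{noise}$ and $y_k=\sin x_k+\text{noise}$, where $\lambda$, the initial law, and both noises are standard Laplace.

From here on, $L=\log T$, and $\log^* T$ is the number of times the logarithm must be applied to $T$ to reach a value at most one. Implied constants may depend on all fixed parameters, including $M$, $D$, and $\varepsilon$.

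## 3 Greedy Paths and Mixture Paths

We begin with two reference paths. Maximizing the ELBO over the KL ball gives $q^{[i+1]}\propto (q^{[i]})^{\beta}p^{1-\beta}$, where either the constraint is active or $\beta=0$ (Abdulsamad et al., 2026, Propositions 1 and 2 and Section 4.4). This greedy path is monotone and Markov. Its length follows the familiar square-root law of tempering, which we record for our setting.

**Proposition 1 (Greedy path).** *Under Assumptions 1 and 2, the greedy path reaches $p$ after $\Theta(\sqrt{T/\varepsilon})$ iterations.*

*Proof.* See Appendix B.

The second path is the mixture $(1-w)q^{[0]}+wp$. Its speed depends on how fast a trust region lets the probability of one event grow.

**Definition 2 (Switching time).** Let $\mathrm{kl}(v\|u)$ be the KL divergence between Bernoulli laws, and let

$$\Phi(u)=\max\{v\in[u,1]:\mathrm{kl}(v\|u)\le\varepsilon\}.$$

Set $w_0=1/T$ and $w_{s+1}=\Phi(w_s)$. The *switching time* is $\tau=\min\{s:w_s=1\}$.

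**Lemma 2 (Size of the switching time).** *The map $\Phi$ is nondecreasing, $w_1\ge\varepsilon/L$ for large $T$, and $\tau=\log^* T+O(1)$.*

*Proof.* See Appendix C.

**Remark 1.** Under Assumption 1 and for large $T$, the mixtures with weights $0,T^{-2},w_0,\dots,w_\tau$ form a trust-region path of length $\tau+2$. The first step costs at most $T^{-2}\,\mathrm{KL}(p\,\|\,q^{[0]})=o(1)$, and each later step costs at most the divergence between its weights. The path is monotone because $F$ is convex and vanishes at $p$. It is generally not Markov.

## 4 Shortest Markov Paths

### 4.1 Optimal Number of Iterations

Our main result determines the coefficient of $(\log T)^2$ to within four units of the switching time.

**Proposition 2 (Shortest monotone Markov path).** *Under Assumptions 1 and 2, for every fixed $\varepsilon>0$ and all large $T$,*

$$N_T^\star=\frac{3}{8D}(\log T)^2\,(\tau+\theta_T),\qquad |\theta_T|\le4.$$

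*In particular, $N_T^\star\sim\frac{3}{8D}(\log T)^2\log^* T$.*

It is a special case of a trade-off between the loss that a path may incur and the gain that it achieves. For $1/2\le a<b\le1$, let $N_T^\star(a,b)$ be the least length of a Markov trust-region path such that

- $\mathcal L(q^{[i]})\ge\mathcal L(q^{[0]})-T^a$ for all $i$, and
- $\mathcal L(q^{[N]})\ge\mathcal L(q^{[0]})+T^b$ if $b<1$, or $q^{[N]}=p$ if $b=1$.

**Proposition 3 (Loss–gain trade-off).** *Under Assumptions 1 and 2, for fixed $\varepsilon>0$, fixed $1/2\le a<b\le1$, and all large $T$,*

$$N_T^\star(a,b)=\frac{b^2-a^2}{2D}(\log T)^2\,(\tau+\theta_T),\qquad|\theta_T|\le4.$$

*For $a=1/2$, the same estimate holds if the path must also be monotone.*

*Proof of Propositions 2 and 3.* See Appendix D for the upper bounds and Appendix G for the lower bounds.

The next two subsections explain the two directions.

### 4.2 Blockwise Construction

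A Markov chain can remember one bit over a long block of time steps. At each time $k$ in the block, we set aside a small set of states $R_k$, which we call a *reservoir*. Trajectories either remain in the reservoirs throughout the block or avoid all of them. The current state identifies the case, so mixtures of the two cases are Markov.

Setting the reservoirs aside costs a divergence of about $\sum_k\lambda(R_k)$. A block of length $n$ can therefore afford $\lambda(R_k)\approx1/n$. Once all the mass is in the reservoirs, the ordinary transitions of the block carry no weight, and we may replace them by those of the posterior. Bringing the mass back takes about $\tau$ iterations, during which the next block is moved into its own reservoirs.

Monotonicity limits the size of the blocks. A block in its reservoirs lowers the ELBO by about $\log n$ per time step, and earlier gains must cover this loss. After $n$ time steps have been converted, the gain is about $Dn$, which pays for a block of length $Dn/\log n$. Hence $(\log n)^2$ grows by $2D$ every $\tau$ iterations. One ordinary step supplies an initial gain of about $\sqrt T$. The quantity $(\log n)^2$ must thus travel from $L^2/4$ to $L^2$, which takes $3L^2\tau/(8D)$ iterations.

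**Remark 2.** Without any constraint on the ELBO, the whole horizon can be a single block. The construction in Appendix D then gives a Markov path of length $2\tau+10$. Together with Remark 1, this shows that the factor $(\log T)^2$ arises only when both constraints are imposed.

### 4.3 Collapse of the Marginals

The lower bound rests on the fact that every short Markov path uses reservoirs. The difficulty is that the KL constraint weights each row by the probability of its state under the new iterate. Rows of depleted states can change almost freely, and such changes can deplete further states. The next lemma controls this cascade.

**Lemma 3 (Structure of short paths).** *Under Assumption 1 and for large $T$, every Markov trust-region path of length $N\le L^3$ admits*

- *sets of time steps $S_0\subseteq\dots\subseteq S_N$ with $0\in S_0$,*
- *disjoint sets $H_j\subseteq S_j$ for $1\le j\le N$, and*
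- *a set of states $R_k$ for each $k\in\bigcup_jH_j$,*

*with the following properties, where $n_j=|H_1|+\dots+|H_j|$.*

*(a) $S_j$ is a union of at most $L^{14}\sqrt T$ intervals, and $|S_j|\le n_j+L^{18}\sqrt T$.*

*(b) For $i\le j$, $\ \sum_{k\notin S_j}\int\mathrm{TV}\big(Q_k^{[i]}(x),Q_k^{[0]}(x)\big)\,\lambda(\mathrm dx)\le L^7\sqrt T$.*

*(c) $q_k^{[j]}(R_k)\ge1-6L^{-2}$ for $k\in H_j$, and $\sum_k\lambda(R_k)\le16L^{13}$.*

*Proof.* See Appendix E.

Thus $H_j$ consists of time steps whose marginals are concentrated on their reservoirs at iteration $j$, while the transitions outside $S_j$ have barely moved. This structure bounds the ELBO.

**Lemma 4 (ELBO accounting).** *In the setting of Lemma 3, suppose that Assumption 2 also holds. For $i\le j$, let $W_j^i=\sum_{k\in H_1\cup\dots\cup H_j}q_k^{[i]}(R_k)$. Then*

$$F(q^{[i]})-F(q^{[0]})\ \ge\ W_j^i\log_+\!\big(W_j^i/L^{14}\big)-(D+1/L)\,n_j-L^{19}\sqrt T,$$

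*where $\log_+=\max\{\log,0\}$.*

*Proof.* See Appendix F.

If the path ends at $p$, then taking $i=j=N$ gives $n_N\ge(1-o(1))T$. By Lemma 3(c), at most $16T/L$ reservoirs have measure above $L^{14}/T$. We obtain the following consequence.

**Corollary 1 (Unavoidable collapse).** *Under Assumptions 1 and 2, consider a Markov trust-region path to $p$ of length at most $L^3$, monotone or not. For all but $o(T)$ time steps $k$, some iterate puts mass at least $1-6L^{-2}$ of its $k$-th marginal on a set of $\lambda$-measure at most $L^{14}/T$.*

### 4.4 Properties and Limitations

The lower bounds apply to any method whose iterates form a path of the stated kind, however those iterates are computed. The upper bounds are existence results. Like the exact greedy update, the construction has full access to the posterior.

The construction keeps the ELBO monotone by storing early gains in a very rare initial state, so the ELBO is almost flat until the last step. If we only require that it never falls below its initial value, this device is unnecessary, and all transition densities stay in $[T^{-3},T^2]$.

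The results are asymptotic. We have not optimized the powers of $\log T$, and we claim no speed-up at practical horizons. Assumption 1 also excludes Gaussian autoregressive dynamics.

## 5 Gauss–Markov Paths

The practical smoothers of Abdulsamad et al. (2026) use Gauss–Markov iterates. A Gaussian transition cannot be modified on a small set of states alone, so this family has no reservoirs. The next result shows that it has no other shortcut either. It does not need Assumptions 1 and 2.

**Proposition 4 (Gauss–Markov barrier).** *Let $q^{[0]},\dots,q^{[N]}$ be a trust-region path of nondegenerate Gauss–Markov laws. Suppose that under $q^{[0]}$ all canonical correlations between consecutive states are at most $\varrho<1$. Then, for all $T$ and $\varepsilon$,*

$$\frac1T\sum_{k=1}^T\mathrm{TV}\big(q_k^{[N]},q_k^{[0]}\big)\le C_\varrho\,N\sqrt{\varepsilon/T},$$

*where $C_\varrho$ depends only on $\varrho$.*

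*Proof.* See Appendix H.

**Remark 3.** No condition is imposed on the correlations of later iterates. Suppose that the initial marginals are wrong by a constant on average. At a fixed radius, the forward and reverse entropic smoothers then need at least order $\sqrt T$ sweeps, and hence order $T^{3/2}$ operations. No other update rule within the Gauss–Markov family avoids these sweeps.

## 6 Connection to Existing Annealing and Trust-Region Methods

### 6.1 Tempering and Trust Regions

Chopin et al. (2024) identify tempering with entropic mirror descent and recover the known square-root scaling for product targets. Blessing et al. (2025) show that KL trust regions in path space produce a geometric annealing with nearly equal Fisher–Rao steps. Related updates have since been applied to twisted sequential Monte Carlo (Wang et al., 2026) and, with iteration bounds, to Schrödinger bridges (Koshizuka et al., 2026).

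These works analyze prescribed update rules, and Proposition 1 is a routine addition to them. In contrast, Propositions 2 and 3 optimize over all admissible sequences.

### 6.2 Optimal Annealing Paths

Gelman and Meng (1998) derive the optimal path among all densities, whose Fisher–Rao length is bounded. Chehab et al. (2023) show that a reparameterized mixture becomes optimal as the overlap of the endpoints vanishes. Remark 1 is the discrete counterpart of their result, and the one-step estimate behind Lemma 2 also appears in Russo (2026). Our construction uses such mixtures block by block, and its first step follows the moment-averaging path of Grosse et al. (2013).

The closest question that we know of is posed by Sharon and Kuhnle (2026). They compare natural gradient descent on the forward KL objective with the Fisher–Rao geodesic, in the limit of small steps. For products of $d$ scale families, they find a worst-case ratio of order $\sqrt{\log d}$. We work at a fixed radius in a nonparametric family, and the ratio of greedy to optimal length is $T^{1/2-o(1)}$ even though the competing path must be monotone. To our knowledge, the reservoir construction and the matching lower bound are new.

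### 6.3 Concentration for Markov Chains

Marton (1996) showed that a divergence $\varepsilon$ from a contracting Markov chain can displace only $O(\sqrt{T\varepsilon})$ coordinates. This gives a square-root barrier as long as all iterates remain uniformly contracting. Proposition 4 follows the same idea. It uses the Gaussian Hölder inequality of Chen et al. (2015) and a truncation that removes any assumption on later iterates. Proposition 2 shows that such an assumption cannot be removed for general Markov chains.

## 7 Discussion

We have determined how many iterations are forced by a fixed KL radius, the Markov structure, and a monotone ELBO. For strongly mixing models with a uniform gap rate, the answer is asymptotic to $\frac{3}{8D}(\log T)^2\log^* T$. The square-root cost of the greedy scheme is thus not a consequence of these three constraints, although it is unavoidable for Gauss–Markov paths under the conditions of Remark 3.

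Two questions remain open. The first concerns general Markov iterates under Gaussian dynamics. There the tails may provide cheaper reservoirs, and we expect the constant to change. The second is whether some tractable variational family, for instance one with a persistent discrete label, can realize part of the speed-up using only local approximations of the model.

---

# Appendix

We drop the brackets from iteration superscripts and, except in Appendix H, take $T$ large. We use the chain rule, joint convexity, and data processing for the KL divergence, together with

$$\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2,\qquad \mathrm{Hel}^2(u,v)=\int(\sqrt u-\sqrt v)^2.$$

A transition density bounded below by $1/M$ contracts total variation by the factor $1-1/M$.

## A Proof of Lemma 1

Let $\bar h(y)=\int h(y\mid x)\lambda(\mathrm dx)$ and $g_k(x)=h(y_k\mid x)/\bar h(y_k)\in[1/M_0,M_0]$. Define

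$$\psi_k(x)=\mathbb E_{q^0}\Big[\prod_{l>k}g_l(x_l)\,\Big|\,x_k=x\Big].$$

The bounds on $f$ give $\psi_k(x)\le M_0^2\psi_k(x')$. The posterior has

$$p_0\propto\mu\psi_0,\qquad P_k(x,x')=f(x'\mid x)\,g_k(x')\,\psi_k(x')/\psi_{k-1}(x).$$

Each of these probability densities varies by a factor of at most $M_0^6$, which proves Assumption 1.

For $I=\{l+1,\dots,l'\}$ with $l\ge0$, telescoping gives

$$\sum_{k\in I}D_k=\mathbb E_{q^0}\Big[\log\frac{\psi_l(x_l)}{\psi_{l'}(x_{l'})}-\sum_{k\in I}\log g_k(x_k)\Big].$$

Let $\pi$ be the stationary density of $f$, and let $Z_I$ be the mean of $\prod_{k\in I}g_k(x_k)$ under the stationary chain. The ratio $\psi_l(x)/\psi_{l'}(x')$ is within a factor $M_0^4$ of $Z_I$, and $q_k^0\to\pi$ geometrically in total variation. Hence

$$\sum_{k\in I}D_k=\Psi_I+O(1),\qquad\Psi_I:=\log Z_I-\sum_{k\in I}\int\pi\log g_k.$$

The same bounds show that $\Psi$ is additive over adjacent intervals up to $O(1)$. Its mean $\bar\Psi_n$ over $n$ stationary observations therefore equals $Dn+O(1)$ for some $D$.

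Changing one observation changes $\Psi_I$ by at most $4\log M_0$. Since $f\ge1/M_0$, two copies of the chain $(x_k,y_k)$ with arbitrary starting laws can be coupled to differ in $O(1)$ places on average. Thus $\mathbb E\Psi_I=D|I|+O(1)$, and the Doob martingale of $\Psi_I$ along $(x_k,y_k)_{k\in I}$ has bounded increments. Azuma's inequality gives

$$\mathbb P\big(|\Psi_I-\mathbb E\Psi_I|>\tfrac12\sqrt{|I|}\,L\big)\le2e^{-cL^2}.$$

Since $D_0=O(1)$, a union bound over intervals and the Borel–Cantelli lemma give the inequality in Assumption 2.

It remains to show that $D>0$. The quantity $Z_I$ is the stationary density of the observations relative to $\prod_k\bar h(y_k)$. Hence $\bar\Psi_n-n\bar\Psi_1$ is the divergence of their joint law from the product of its marginals, and $D\ge\bar\Psi_1$. Jensen's inequality gives $\bar\Psi_1>0$, because $g_1$ is nonconstant with positive probability. ∎

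## B Proof of Proposition 1

The greedy iterates are $\pi_t\propto(q^0)^{1-t}p^t$ at increasing values of $t$. Let $\Lambda(t)=\log\int(q^0)^{1-t}p^t$. Then

$$\mathrm{KL}(\pi_{t'}\|\pi_t)=\int_t^{t'}\big(\Lambda'(t')-\Lambda'(s)\big)\,\mathrm ds,\qquad \Lambda'(1)-\Lambda'(0)=F(q^0)+\mathrm{KL}(p\|q^0)=\Theta(T).$$

Every step that does not end at $p$ has $\varepsilon\le\Delta t\,\Delta\Lambda'$. By the Cauchy–Schwarz inequality, there are at most $\sqrt{(\Lambda'(1)-\Lambda'(0))/\varepsilon}$ such steps.

Conversely, $\pi_t$ is proportional to a product of pair factors in $[1/M,M]$. It is therefore Markov, with transition densities in $[M^{-4},M^4]$, and its covariances decay geometrically. This gives $\Lambda''(t)=\mathrm{Var}_{\pi_t}\log(p/q^0)\le CT$. The integral formula now yields $\varepsilon\ge(\Delta\Lambda')^2/(2CT)$ for every step, so $\Omega(\sqrt{T/\varepsilon})$ steps are needed. ∎

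## C Proof of Lemma 2

For $u\le u'\le v$ we have $\mathrm{kl}(v\|u')\le\mathrm{kl}(v\|u)$, so $\Phi$ is nondecreasing. Moreover, $\Phi(u)=1$ exactly when $u\ge e^{-\varepsilon}$. For $v\ge u$,

$$v\log(1/u)-\log2\le\mathrm{kl}(v\|u)\le v\log(1/u).$$

Hence $\varepsilon\le\Phi(u)\log(1/u)\le\varepsilon+\log2$ for $0<u<e^{-\varepsilon}$. This proves the bound on $w_1$.

Put $z_s=1/w_s$. For a large constant $c=c(\varepsilon)$, we obtain $c^{-1}\log z_s\le z_{s+1}\le c\log z_s$ as long as $z_s\ge4c^2$. In this range,

$$\frac{z_{s+1}}{2c}\le\log\frac{z_s}{2c},\qquad 2cz_{s+1}\ge\log(2cz_s).$$

Thus $z_s$ falls below $4c^2$ after $\log^* T+O(1)$ steps. The $\chi^2$ bound gives $\Phi(u)\ge\min\{1,u+\sqrt{\varepsilon u(1-u)}\}$, so $O(1)$ further steps reach $w_s=1$. ∎

## D Proof of the Upper Bounds in Propositions 2 and 3

**Initial gain.** For $s\in[0,1]$, let $\alpha^s$ be the Markov chain whose consecutive pair marginals are those of $(1-s)q^0+sp$. Its rows are

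$$Q_k^{(s)}(x)=(1-\vartheta_k(x))\,Q_k^0(x)+\vartheta_k(x)\,P_k(x),\qquad\vartheta_k=\frac{s\,p_{k-1}}{(1-s)q^0_{k-1}+s\,p_{k-1}}\le sM^2,$$

with $\vartheta_0=s$. They take values in $[1/M,M]$. Convexity and the $\chi^2$ bound give

$$F_k(\alpha^s)\le(1-s)D_k,\qquad\mathrm{KL}(\alpha^{s'}\|\alpha^s)=O\big(T\max\{s,s'\}^2\big).$$

Fix $s=1/(L\sqrt T)$, so that $sF(q^0)\ge D\sqrt T/(2L)$. By continuity, there is $s_1\in(0,s)$ with $F(\alpha^{s_1})=F(q^0)-1$. The steps $q^0\to\alpha^{s_1}\to\alpha^s$ cost $o(1)$.

**Blocks and reservoirs.** Set $T_0=0$, $T_1=\lfloor T^a/L^3\rfloor$, and, for $j\ge1$,

$$T_{j+1}=\min\Big\{T+1,\ T_j+\Big\lfloor(1-L^{-1/2})\frac{DT_j}{\log T_j}\Big\rfloor\Big\}.$$

Let $J$ be the first index with $T_J=T+1$, and let $I_j=\{T_{j-1},\dots,T_j-1\}$. Put $I_0=I_{J+1}=\emptyset$. Each application of the recursion except the last raises $(\log T_j)^2$ by $2D(1-O(L^{-1/2}))$. Hence

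$$J\le\big(1+O(L^{-1/2})\big)\frac{1-a^2}{2D}L^2.\tag{1}$$

For $k\in I_j$, choose a set $R_k$ of measure $\eta_k=1/(L^4T_j)$. This is possible because $\lambda$ is nonatomic, and $\sum_k\eta_k\le J/L^4=O(L^{-2})$. Let $\tilde Q_k$ and $\tilde P_k$ be $Q_k^{(s)}$ and $P_k$ with every row conditioned to avoid $R_k$.

For $0\le j\le J+1$, let $\rho_j$ be the Markov chain with rows

- $\tilde P_k$ on the blocks before $I_j$,
- $\mathbf 1_{R_k}/\eta_k$ on $I_j$, and
- $\tilde Q_k$ on the blocks after $I_j$.

Every mixture $(1-w)\rho_j+w\rho_{j+1}$ is Markov. Indeed, the two chains have the same rows outside the interval $I_j\cup I_{j+1}$, and at each time in this interval exactly one of them lies in $R_k$. To generate the mixture, we mix the two rows at the first time of the interval. At its later times, we select the row according to whether $x_{k-1}\in R_{k-1}$. All these rows are bounded by $T^2$.

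**The gap of $\rho_j$.** A time step before $I_j$ contributes at most $-\log(1-M\eta_k)$ to $F(\rho_j)$. A time step in $I_j$ contributes at most $\log(M/\eta_k)$.

After $I_j$, conditioning changes each row divergence by $O(\eta_k)$, because $|\log(Q_k^{(s)}/P_k)|\le2\log M$. The total variation distance $z_k$ between the marginals of $\rho_j$ and $\alpha^s$ satisfies $z_k\le(1-1/M)z_{k-1}+M\eta_k$ there, so these distances sum to $O(1)$. The time steps after $I_j$ thus contribute at most $(1-s)\sum_{k\ge T_j}D_k+O(1)$. For $1\le j\le J$, we obtain

$$F(\rho_j)-F(q^0)\le|I_j|\log(ML^4T_j)-\max\Big\{\sum_{k<T_j}D_k,\ sF(q^0)\Big\}+O(1).$$

For $j=1$, the first term is $O(T^a/L^2)$. For $j\ge2$, it is at most $(1-L^{-1/2}+O(\log L/L))DT_{j-1}$, while Assumption 2 gives $\sum_{k<T_j}D_k\ge DT_{j-1}-L\sqrt{T_{j-1}}$. Hence

$$F(\rho_j)-F(q^0)\le-\tfrac12L^{-1/2}DT_{j-1},\qquad2\le j\le J.\tag{2}$$

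The same estimates give $F(\rho_0)\le(1-s)F(q^0)+O(1)$ and $F(\rho_{J+1})=o(1)$. By convexity, all the mixtures have $F\le F(q^0)+T^a/2$. If $a=1/2$, they have $F\le F(q^0)-5$.

**Positive densities.** Given a chain $\sigma$ with specified rows $K_k\le T^2$, let $\sigma^\flat$ have the rows $(1-T^{-3})K_k+T^{-3}$. Then $\mathrm{TV}(\sigma^\flat,\sigma)\le2T^{-2}$. The new rows lie in $[T^{-3},T^2]$, so their log-ratios are bounded by $5L$. We claim that

$$\mathrm{KL}(\sigma'^\flat\|\sigma^\flat)\le\mathrm{KL}(\sigma'\|\sigma)+o(1),\qquad F(\sigma^\flat)\le F(\sigma)+o(1).\tag{3}$$

To see this, write each left side by the chain rule as the expectation of a sum bounded by $5L(T+1)$. Taking the expectation under the unmodified chain changes it by $O(L/T)$. Convexity in each row then gives (3).

Next, $|\log(u/v)|\le B$ implies $\mathrm{KL}(u\|v)\le\int(u-v)\log(u/v)\le2B\,\mathrm{TV}(u,v)$. Applied to whole trajectories, this gives

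$$\mathrm{KL}(\sigma'^\flat\|\sigma^\flat)=o(1)\quad\text{if}\quad\mathrm{TV}(\sigma',\sigma)\le T^{-2}.\tag{4}$$

Applied row by row, it shows that $\mathrm{KL}(\rho_0^\flat\|\alpha^s)$ and $\mathrm{KL}(p\|\rho_{J+1}^\flat)$ are at most $10L\sum_k(M\eta_k+T^{-3})=o(1)$.

**The path.** Let $\gamma=e^{-\varepsilon/2}$. The path starts with $q^0,\alpha^{s_1},\alpha^s,\rho_0^\flat$. For $j=0,\dots,J$, it then visits the $\tau+3$ laws

$$\big[(1-w)\rho_j+w\rho_{j+1}\big]^\flat,\qquad w=T^{-2},\ \gamma w_0,\ \dots,\ \gamma w_\tau,\ 1,$$

where at $w=1$ we use the defining rows of $\rho_{j+1}$. It ends at $p$.

The first step of each round costs $o(1)$ by (4). By (3), every other step of the round costs at most the divergence between its weights plus $o(1)$. These divergences are

$$\mathrm{kl}(\gamma/T\,\|\,T^{-2})=o(1),\qquad\mathrm{kl}(\gamma w_{r+1}\|\gamma w_r)\le\gamma\varepsilon,\qquad\mathrm{kl}(1\|\gamma)=\varepsilon/2,$$

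where the middle bound follows from joint convexity. Every step therefore costs at most $\max\{\gamma,\frac12\}\varepsilon+o(1)$. By (1) and Lemma 2, the length is

$$(J+1)(\tau+3)+4\le\frac{1-a^2}{2D}L^2\,(\tau+3+o(1)).$$

If $b<1$, we stop at $\rho_j^\flat$ for the first $j$ with $T_{j-1}\ge LT^b$. The gain exceeds $T^b$ by (2), and the same count holds with $b^2$ in place of $1$.

**Monotonicity.** Let $a=1/2$, and call the path above $\sigma^0,\dots,\sigma^N$. It has $F(\sigma^1)=F(q^0)-1$ and $F(\sigma^i)\le F(q^0)-4$ for $i\ge2$.

Choose a set $E$ with $\lambda(E)=e^{-T^3}$. Let $\sigma_E^i$ have the transitions of $\sigma^i$ and the initial density $\mathbf 1_E/\lambda(E)$. For $0<i<N$, replace $\sigma^i$ by the Markov law

$$\hat\sigma^i=(1-\kappa_i)\sigma^i+\kappa_i\sigma_E^i,\qquad\kappa_i\in[T^{-4},T^{-3/2}].$$

We have $F(\sigma_E^i)=T^3+O(TL)$. The gap of a mixture differs from the mixture of the gaps by at most the entropy of the weights. Hence

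$$F(\hat\sigma^i)=F(\sigma^i)+\kappa_iT^3+o(1),$$

uniformly in $\kappa_i$, and the left side is continuous in $\kappa_i$. Take $\kappa_1=T^{-4}$. For $1<i<N$, choose $\kappa_i$ such that $F(\hat\sigma^i)=F(q^0)-2-i/N$. The gap now decreases strictly along the path.

It remains to check the trust region. By convexity, the first step costs at most $\mathrm{KL}(\sigma^1\|q^0)+T^{-4}(T^3+O(T))=o(1)$. An intermediate step costs at most

$$\mathrm{kl}(\kappa_{i+1}\|\kappa_i)+\mathrm{KL}(\sigma^{i+1}\|\sigma^i)+5LT\kappa_{i+1}=\mathrm{KL}(\sigma^{i+1}\|\sigma^i)+o(1).$$

The cost of the last step grows by at most $-\log(1-\kappa_{N-1})=o(1)$. All steps thus remain below $\varepsilon$. ∎

## E Proof of Lemma 3

Fix versions of all transition densities. For $1\le k\le T$, let

$$\varepsilon_k^i=\int q_{k-1}^i(x)\,\mathrm{KL}\big(Q_k^i(x)\|Q_k^{i-1}(x)\big)\,\lambda(\mathrm dx),\qquad e_k=\sum_{i=1}^N\varepsilon_k^i.$$

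The chain rule gives $\sum_ke_k\le\varepsilon L^3$, and data processing gives

$$\mathrm{Hel}^2\big(q_k^i,\ q_{k-1}^iQ_k^{i-1}\big)\le\varepsilon_k^i.\tag{5}$$

Put $m=L^{-2}$ and $\delta=m/(32M)$. Define the overlap with the initial marginal and the set of depleted states by

$$\omega_k^i=\int\min\{q_k^i,q_k^0\}=1-\mathrm{TV}(q_k^i,q_k^0),\qquad A_k^i=\Big\{x:\min_{j\le i}q_k^j(x)<\delta\Big\}.$$

Outside $A_{k-1}^i$, every row has weight at least $\delta$ up to iteration $i$. The Cauchy–Schwarz inequality over iterations therefore gives

$$\int_{x\notin A_{k-1}^i}\int\max_{j\le i}\Big(\sqrt{Q_k^j(x,x')}-\sqrt{Q_k^0(x,x')}\Big)^2\lambda(\mathrm dx')\,\lambda(\mathrm dx)\le\frac{Ne_k}{\delta}.\tag{6}$$

**Propagation of depletion.** We claim that, for $i\ge1$,

$$\lambda(A_{k-1}^{i-1})\le\frac m{4M}\ \text{ and }\ \min_{j\le i}\omega_{k-1}^j\ge m\quad\Longrightarrow\quad\lambda(A_k^i)\le L^8e_k.\tag{7}$$

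For each $x'$, let

$$V_{x'}=\Big\{x\notin A_{k-1}^{i-1}:\min_{j<i}Q_k^j(x,x')<\frac1{4M}\Big\}.$$

For $x\in V_{x'}$, the integrand of (6) at iteration $i-1$ is at least $1/(4M)$. By Markov's inequality, the set $Y=\{x':\lambda(V_{x'})>m/(4M)\}$ has measure at most $16M^2Ne_k/(\delta m)$.

Let $x'\notin Y$ and $1\le j\le i$. The set $A_{k-1}^{i-1}\cup V_{x'}$ has measure at most $m/(2M)$. Since $q_{k-1}^0\le M$, it carries at most $m/2$ of the overlap $\omega_{k-1}^j$. Integrating over its complement gives

$$(q_{k-1}^jQ_k^{j-1})(x')\ge\frac m2\cdot\frac1{4M}=4\delta.$$

By (5), the set of $x'\notin Y$ with $q_k^j(x')<\delta$ has measure at most $\varepsilon_k^j/\delta$. Also $q_k^0>\delta$ everywhere. Hence $\lambda(A_k^i)\le\lambda(Y)+e_k/\delta=O(L^7)e_k$, which proves (7).

**Exceptional time steps.** All sets of time steps are intersected with $\{0,\dots,T\}$. The set $X=\{0\}\cup\{k:e_k>L^{-11}\}$ has at most $L^{15}$ elements. For thresholds $m_i\in[m,2m]$ chosen below, define

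$$S_0=X+\{0,1\},\qquad B_i=\{k\notin S_{i-1}:\omega_k^i<m_i\},\qquad S_i=(S_{i-1}\cup B_i)+\{0,1,2\}.$$

For any choice of thresholds, we show by induction on $i$ that

$$k\notin S_i\quad\Longrightarrow\quad\lambda(A_{k-1}^i)\le L^8e_{k-1}.\tag{8}$$

For $i=0$, the depleted sets are empty. Let $i\ge1$ and $k\notin S_i$. Then neither $k-1$ nor $k-2$ lies in $S_{i-1}\cup B_i$. The first fact gives $\lambda(A_{k-2}^{i-1})\le L^8e_{k-2}\le L^{-3}$. The second gives $\omega_{k-2}^j\ge m$ for all $j\le i$. Applying (7) at time $k-1$ proves (8).

For $k\ge2$, put $g_k=L^9(e_{k-1}+e_k)$. Combining (6) and (8), we get

$$\int\mathrm{TV}^2\big(Q_k^i(x),Q_k^0(x)\big)\,\lambda(\mathrm dx)\le g_k\qquad\text{for }k\notin S_j,\ i\le j.\tag{9}$$

Since $\sum_kg_k\le L^{13}$, we have $\sum_k\sqrt{g_k}\le L^7\sqrt T$. This proves (b).

**Choice of thresholds.** Let $k\notin S_{i-1}$. Compare successively the densities $q_k^i$, $q_{k-1}^iQ_k^{i-1}$, $q_{k-1}^0Q_k^{i-1}$, and $q_k^0$. By (5), data processing, and (9),

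$$\omega_{k-1}^i-\omega_k^i\le\sqrt{e_k}+M\sqrt{g_k}\le(M+1)\sqrt{g_k}.$$

Call $k\notin S_{i-1}$ a *crossing* if $\omega_k^i<m_i\le\omega_{k-1}^i$. Averaged over $m_i\in[m,2m]$, the number of crossings is at most $(M+1)L^7\sqrt T/m$. We can therefore choose $m_i$ with at most $L^{10}\sqrt T$ crossings.

Every maximal interval of $S_{i-1}\cup B_i$ starts either at a crossing or at the start of a maximal interval of $S_{i-1}$. Adding $\{0,1,2\}$ creates no new interval and lengthens each by at most two. Hence $S_j$ has at most $r:=L^{14}\sqrt T$ maximal intervals, and

$$|S_j|\le2L^{15}+\sum_{i\le j}|B_i|+2Nr.$$

Define $H_j=\{k\in S_j:k+1\in B_j\}$. These sets are disjoint because the sets $B_j$ are. An element of $B_j$ whose predecessor is not in $S_j$ starts a maximal interval of $S_j$, so $|H_j|\ge|B_j|-r$. This proves (a).

**Reservoirs.** Let $k\in B_j$ and $G=\{q_k^j>q_k^0\}$. Then $q_k^0(G)+q_k^j(G^c)=\omega_k^j<2m$, and in particular $\lambda(G)\le2Mm$. Define

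$$R_{k-1}=\{x:Q_k^{j-1}(x,G)\ge1/2\}.$$

By (5), $(q_{k-1}^jQ_k^{j-1})(G^c)\le2m+\sqrt{e_k}\le3m$. Markov's inequality gives $q_{k-1}^j(R_{k-1})\ge1-6m$.

For every $x$, we have $Q_k^0(x,G)\le2M^2m\le1/4$. Thus $\mathrm{TV}(Q_k^{j-1}(x),Q_k^0(x))\ge1/4$ on $R_{k-1}$. Since $k\notin S_{j-1}$, inequality (9) gives $\lambda(R_{k-1})\le16g_k$. Summing over $k$ proves (c). ∎

## F Proof of Lemma 4

We may assume that $F(q^i)<\infty$. Write $S=S_j$, $W=W_j^i$, and $F_k=F_k(q^i)$.

**Time steps in $S$.** Since $P_k\le M$, every posterior row gives $R_k$ probability at most $M\lambda(R_k)$. Data processing and the bound $\mathrm{kl}(v\|u)\ge v\log(v/(eu))$ give

$$F_k\ge q_k^i(R_k)\log\frac{q_k^i(R_k)}{eM\lambda(R_k)},\qquad k\in H_1\cup\dots\cup H_j.$$

All $F_k$ are nonnegative. The log-sum inequality and Lemma 3(c) therefore yield

$$\sum_{k\in S}F_k\ge W\log_+(W/L^{14}).\tag{10}$$

Next, apply Assumption 2 to each maximal interval of $S$. Lemma 3(a) and the Cauchy–Schwarz inequality give

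$$\sum_{k\in S}D_k\le D|S|+L^8T^{1/4}\sqrt{|S|}\le(D+1/L)|S|+L^{17}\sqrt T\le(D+1/L)n_j+O(L^{18}\sqrt T).\tag{11}$$

**Time steps outside $S$.** Here the rows are close to the initial rows on $\lambda$-average, but $q^i$ may put much of its mass on rare rows. We show that this brings no gain. Let $I$ be a maximal interval of the complement of $S$, and define

$$K_k=\int q_{k-1}^i\,\mathrm{KL}(Q_k^i\|Q_k^0),\qquad t_k=\int q_{k-1}^i\,\mathrm{TV}(Q_k^i,Q_k^0),\qquad\bar t_k=\int\mathrm{TV}(Q_k^i,Q_k^0).$$

Let $z_k=\mathrm{TV}(q_k^i,q_k^0)$. Then $z_k\le(1-1/M)z_{k-1}+t_k$, and so $\sum_Iz_{k-1}\le M(1+\sum_It_k)$. Moreover,

$$F_k-D_k=K_k+(\mathbb E_{q^i}-\mathbb E_{q^0})\log\frac{Q_k^0}{P_k}\ge K_k-4(z_{k-1}+t_k)\log M.$$

With $C_1=4(M+1)\log M$, we obtain

$$\sum_I(F_k-D_k)\ge\sum_IK_k-C_1\Big(1+\sum_It_k\Big).\tag{12}$$

Let $C_2=Me^{C_1+1}$, and let $\xi_k$ be the mass of $q_k^i$ on $\{q_k^i>C_2\}$. Then $t_k\le C_2\bar t_k+\xi_{k-1}$. Put $u=q_k^i$ and $v=q_{k-1}^iQ_k^0\le M$. Since the integrand below is nonnegative,

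$$K_k\ge\mathrm{KL}(u\|v)=\int\Big(u\log\frac uv-u+v\Big)\ge\int_{u>C_2}u\Big(\log\frac{C_2}M-1\Big)=C_1\xi_k.$$

At the first time step of $I$, we use $\xi_{k-1}\le1$ instead. Substituting into (12) gives

$$\sum_I(F_k-D_k)\ge-2C_1-C_1C_2\sum_I\bar t_k.$$

By Lemma 3(a) and (b), the sum over all intervals $I$ is at least $-O(L^{14}\sqrt T)$. Together with (10) and (11), this proves the lemma. ∎

## G Proof of the Lower Bounds in Propositions 2 and 3

Consider a path that is admissible for $N_T^\star(a,b)$. Monotone paths satisfy the loss constraint with $a=1/2$, so this also covers Proposition 2. If $N>L^3$, there is nothing to prove. Otherwise, Lemmas 3 and 4 apply.

**Capacity of the reservoirs.** Put $n_*=L^{21}T^a$. If $n_j\ge n_*$ and $i\le j$, then Lemma 4 and the loss constraint give

$$W_j^i\log_+(W_j^i/L^{14})\le(D+2/L)n_j.$$

Either $W_j^i<n_j/L^2$, or the logarithm is at least $\log n_j-16\log L$. In both cases,

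$$W_j^i\le\bar W_j:=\Big(1+\frac{C\log L}{L}\Big)\frac{Dn_j}{\log n_j}\tag{13}$$

for a constant $C$. By Lemma 3(c), it follows that

$$|H_c|\le2W_j^c\le2\bar W_j\qquad\text{for all }c\le j.\tag{14}$$

**Time spent in a reservoir.** Let $k\in H_c$ with $\tau\le c\le N-\tau$, and put $v_i=q_k^i(R_k)$. Data processing gives

$$v_{i+1}\le\Phi(v_i),\qquad1-v_{i+1}\le\Phi(1-v_i).$$

By Lemmas 2 and 3(c), $1-v_c\le6L^{-2}\le w_1$. Since $\Phi$ is nondecreasing,

$$v_{c+s-1}\ge1-w_s,\qquad1\le s\le\tau-3.$$

Because $w_{\tau-1}<1$, we also have $w_{\tau-2}<e^{-\varepsilon}<v_c$. If $v_{c-s}\le w_{\tau-2-s}$, then $s$ applications of $\Phi$ would give $v_c\le w_{\tau-2}$. Hence

$$v_{c-s}>w_{\tau-2-s},\qquad1\le s\le\tau-3.$$

When we add these two families of inequalities, the weights $w_1,\dots,w_{\tau-3}$ cancel. This leaves

$$\sum_{|i-c|\le\tau}q_k^i(R_k)\ge\tau-3.\tag{15}$$

**Growth of $n_j$.** Let $\ell=\lceil\sqrt L\rceil$ and suppose that $n_j\ge n_*$. By (14), $n_j\le2j\bar W_j$, which forces $j\ge\ell$.

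Sum (13) over $j-\ell<i\le j$. By (15), each element of $H_c$ with $j-\ell+\tau<c\le j-\tau$ contributes at least $\tau-3$ to the sum. We bound the other $2\tau$ values of $c$ in the window by (14). This gives

$$n_j-n_{j-\ell}\le\Big(\frac\ell{\tau-3}+4\tau\Big)\bar W_j=\Big(1+O\Big(\frac{\tau^2}{\sqrt L}\Big)\Big)\frac{D\ell}{\tau-3}\cdot\frac{n_j}{\log n_j}.$$

The right side is $O(n_j/\sqrt L)$. Therefore

$$(\log n_j)^2-(\log n_{j-\ell})^2\le2\log n_j\,\log\frac{n_j}{n_{j-\ell}}\le\Big(1+O\Big(\frac{\tau^2}{\sqrt L}\Big)\Big)\frac{2D\ell}{\tau-3}.\tag{16}$$

The final gain is at least a constant multiple of $T^b$, so Lemma 4 with $i=j=N$ gives $n_N\ge T^b/L$. Starting at $j=N$, we step back by $\ell$ until $n_j<n_*$. Along the way, $(\log n_j)^2$ falls by at least $(b^2-a^2)L^2-O(L\log L)$. By (16) and $\tau^3/\sqrt L\to0$,

$$N\ge\frac{b^2-a^2}{2D}L^2\,(\tau-3-o(1)).\qquad∎$$

## H Proof of Proposition 4

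We use the following case of Chen et al. (2015, Theorem 1(i)). Let $X_1,\dots,X_n$ be jointly Gaussian vectors whose covariance satisfies $\Sigma\preceq\Gamma\,\mathrm{diag}(\Sigma_{11},\dots,\Sigma_{nn})$. Then, for nonnegative measurable functions $\phi_l$,

$$\mathbb E\prod_l\phi_l(X_l)\le\prod_l\big(\mathbb E\,\phi_l(X_l)^\Gamma\big)^{1/\Gamma}.\tag{17}$$

Let $\nu_k^i$ be the law of $(x_{k-1},x_k)$ under $q^i$, and put $\varrho'=(1+\varrho)/2$. There is $r=r(\varrho)\in(0,1)$ such that every Gaussian law within total variation $r$ of $\nu_k^0$ has canonical correlations at most $\varrho'$. To see this, project onto one linear functional of each state and standardize under $\nu_k^0$. The reference law then lies in a compact family of bivariate Gaussians. The claim follows because convergence of Gaussians in total variation implies convergence of their parameters.

Fix $i<N$. Let $k_1<\dots<k_n$ be the time steps with $\mathrm{TV}(\nu_k^i,\nu_k^0)<r$, and let $X_l=(x_{k_l-1},x_{k_l})$ under $q^i$. Whitened cross-covariances multiply along a Gauss–Markov chain. For $l\ne l'$, the canonical correlations between $X_l$ and $X_{l'}$ are therefore at most $(\varrho')^{|l-l'|-1}$. Thus (17) holds with $\Gamma=1+2/(1-\varrho')$.

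Let $E_l$ be an event with $\nu_{k_l}^{i+1}(E_l)-\nu_{k_l}^i(E_l)=\mathrm{TV}(\nu_{k_l}^{i+1},\nu_{k_l}^i)$. For $t>0$, take $\phi_l=\exp\{t(\mathbf 1_{E_l}-\nu_{k_l}^i(E_l))\}$. Hoeffding's lemma bounds the right side of (17) by $\exp(\Gamma Tt^2/8)$. The Donsker–Varadhan inequality then gives

$$\sum_l\mathrm{TV}(\nu_{k_l}^{i+1},\nu_{k_l}^i)\le\inf_{t>0}\Big(\frac\varepsilon t+\frac{\Gamma Tt}8\Big)=\sqrt{\Gamma T\varepsilon/2}.$$

Consider $U_i=\sum_{k=1}^T\min\{r,\mathrm{TV}(\nu_k^i,\nu_k^0)\}$. Only the terms indexed by $k_1,\dots,k_n$ can increase in the next iteration, so $U_{i+1}-U_i\le\sqrt{\Gamma T\varepsilon/2}$. Since $U_0=0$,

$$\sum_{k=1}^T\mathrm{TV}(q_k^N,q_k^0)\le\frac{U_N}r\le\frac Nr\sqrt{\Gamma T\varepsilon/2}.\qquad∎$$
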